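# Acceleration of the path-following method over the cone of positive semidefinite matrices: a short proof via the Bregman divergence

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We give a short proof of the acceleration theorem of Nesterov and Nemirovskii. Consider a problem with $m$ dense $\mu\times\mu$ Linear Matrix Inequalities in $n\ge\mu$ variables, a bounded feasible set and a given strictly feasible point. With exact arithmetic and traditional linear algebra, Conjugate Gradients improve the cost bound of the basic path-following method by a factor of order $\max\{n^{1/3}\mu^{-1/6},n^{1/5}\}$, and Karmarkar-type corrections improve it by a factor of order $\min\{n,m^{1/2}\}$. We derive the first factor, and its counterpart for general self-concordant barriers, by bounding the change of the Hessian through the Bregman divergence. The same divergence, used as a potential for a modified correction rule, gives the second factor with $m\mu$ in place of $m$.

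**Key words:** path-following methods; Linear Matrix Inequalities; self-concordance; Bregman divergence; Conjugate Gradients

# 1 Introduction

Our subject is the theorem of Nesterov and Nemirovskii [NN 93] on the arithmetic that a path-following method can save by reusing inverted Hessians. We reprove it from textbook properties of self-concordant functions and of the Conjugate Gradient (CG) method.

## 1.1 The problem

Let $G\subset\mathbf R^n$ be a compact convex set with a given interior point $w$, and let $c\ne0$. The problem is

$$\textit{minimize}\quad c^Tx\quad\textit{subject to}\quad x\in G. \tag{1}$$

For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a point $x\in G$ with $c^Tx-\min_Gc^Tu\le\varepsilon(\max_Gc^Tu-\min_Gc^Tu)$. The position of $w$ is measured by $\gamma=\max\{s\mid w+s(w-G)\subset G\}\in(0,1]$.

We are given a *$\Theta$-self-concordant barrier* $F$ for $G$, with $\Theta\ge1$. This is a convex $C^3$ function on $\operatorname{int}G$ which tends to infinity at the boundary and satisfies

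$$|F'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad\|F'(x)\|_x^*\le\sqrt\Theta .$$

Here $\|h\|_x=(h^TF''(x)h)^{1/2}$, which is a norm since $G$ is bounded, and $\|\cdot\|_x^*$ is its dual.

In the *PD case*, $\mathcal A(x)=Ax+A_0$ is an affine map into symmetric block-diagonal matrices with $m$ blocks of size at most $\mu$, the matrix $\mathcal A(w)$ is positive definite, and

$$G=\{x\mid\mathcal A(x)\ge0\},\qquad F(x)=-\ln\operatorname{Det}\mathcal A(x). \tag{2}$$

Matrix inequalities refer to the positive semidefinite order. The value $\Theta=m\mu$ is always valid [NN 94], but any other valid value may be used. The *dense case* is the PD case with all blocks of size $\mu\le n$, with $\Theta=m\mu$, and with no structure assumed in the data.

## 1.2 Basic barrier method

Let $F_t(x)=tc^Tx+F(x)$ and $x(t)=\operatorname{argmin}F_t$. Fix a tolerance $\kappa\in(0,1)$ and a rate $\vartheta>0$. Constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend on these two numbers only. Call $(x,t)$ *centered* if $\|F_t'(x)\|_x^*<\kappa$.

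An *iteration* starts from a centered pair $(x,t)$ and sets $t_+=t\exp\{\pm\vartheta/\sqrt\Theta\}$. Beginning with $y=x$, it restores centering by the *Newton steps*

$$y\mapsto y-\frac{\xi}{1+\sigma},\qquad\sigma=\|\xi\|_y, \tag{3}$$

where $\xi$ solves

$$F''(y)\xi=F_{t_+}'(y). \tag{4}$$

A *round* consists of the $\asymp\sqrt\Theta$ iterations that double or halve $t$. The standard two-stage method, recalled in the Appendix, finds an $\varepsilon$-solution in

$$O(1)\ln\frac{2\Theta}{\varepsilon\gamma} \tag{5}$$

rounds.

We count exact operations on reals and use traditional linear algebra. As in [NN 93], there are four basic costs. In $Q$ operations one computes $F'(y)$ and prepares to multiply vectors by $F''(y)$, at cost $M\ge n$ each. In $Q_e$ operations one computes $F'(y)$ and prepares to multiply vectors by $F''(y)^{-1}$, at cost $M_e\ge n$ each. A round of the basic method therefore has cost of order

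$$M_{\mathcal B}=\sqrt\Theta\,(Q_e+M_e).$$

The *acceleration ratio* $\mathcal R$ of another method is its average cost per round divided by $M_{\mathcal B}$.

## 1.3 Acceleration: earlier work and summary of results

Successive systems (4) resemble each other, and approximate solutions suffice. In Linear Programming this was exploited through rank 1 corrections [Ka 84, Go 89, Va 90] and later through prescaled Conjugate Gradients [NN 91, An 99]. Both techniques were carried over to the PD case in [NN 93], whose main result is contained in the following statement.

**Theorem 1.1** *In the setting above, put $\eta=(M+M_e)/(Q_e+M_e)$. The methods of Sections 2 and 4 find an $\varepsilon$-solution within the number of rounds (5), with the following ratios.*

(i) *For every $\Theta$-self-concordant barrier, the CG-based method has*

$$\mathcal R\lesssim\frac{Q+M+M_e}{Q_e+M_e}+\Theta^{-1/2}+\eta^{1/5}.$$

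(ii) *In the PD case, the last term may be replaced by $\min\{\eta^{1/5},\mu^{1/6}\eta^{1/3}\}$. In the dense case this gives $\mathcal R\lesssim\min\{n^{-1/5},\mu^{1/6}n^{-1/3}\}$.*

(iii) *In the dense case, the Karmarkar-type method has $\mathcal R\lesssim n^{-1}+(m\mu)^{-1/2}$.*

The CG-based method is that of [NN 93]. For (iii), that paper uses a blockwise rule and obtains the weaker bound $n^{-1}+m^{-1/2}$. Remark 4.1 covers its rule as well.

The longest proof in [NN 93] is that of its Theorem 9.1, on which (i) rests. We obtain this theorem too, with an explicit constant.

**Theorem 1.2** *Let $F$ be a $\Theta$-self-concordant barrier for the compact set $G$, let $0<t<T$, and put $\alpha=\sqrt\Theta\,(T/t-1)$. Then*

$$(1+4\alpha+4\alpha^2)^{-2}F''(x(t))\le F''(x(T))\le(1+4\alpha+4\alpha^2)^2F''(x(t)).$$

The original proof passes to the Legendre transform and runs two extrapolation arguments, with three auxiliary lemmas and about fifty numbered formulas. Here the work is done by Lemma 2.1, which averages two inequalities. We have not found this lemma in the literature, nor a later proof of Theorem 1.2. The lemma also helps to justify inexact Newton steps, a point stated without proof in [NN 93].

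The closest later work on (iii) is [JKLPS 20], continued in [HJSTZ 22, SZ 26]. The idea of correcting an approximate slack matrix only in its bad directions comes from there, and the rank inequality of [JKLPS 20] yields a count like our Proposition 4.1 up to logarithmic factors. That inequality is designed for fast matrix multiplication and is proved with weighted sums of sorted eigenvalues and the Hoffman–Wielandt theorem. Our count needs only two identities, and our method computes no eigenvalues.

Our potential is the trace-minus-log-determinant function of [BN 89], and our correction is the rank 1 Bregman projection used in [KSD 09]. Charging repairs of a preconditioner to a determinantal potential is an idea of [DH 07], applied to path-following in [Vl 23].

# 2 Conjugate-Gradient-Based Acceleration

## 2.1 Preliminary remarks

Let $\omega(r)=-r-\ln(1-r)$, let $f$ be $F$ plus any affine function, and let $x\in\operatorname{int}G$. We use three standard facts [Ne 04, Sections 4.1 and 4.2].

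**S.1.** If $r=\|h\|_x<1$, then $x+h\in\operatorname{int}G$ and

$$f(x+h)\le f(x)+f'(x)^Th+\omega(r),\qquad(1-r)\|\cdot\|_x\le\|\cdot\|_{x+h}\le(1-r)^{-1}\|\cdot\|_x.$$

**S.2.** If $r=\|f'(x)\|_x^*<1$ and $z$ minimizes $f$, then $f(x)-f(z)\le\omega(r)$ and $\|x-z\|_x\le r/(1-r)$.

**S.3.** $F'(x)^T(u-x)\le\Theta$ for all $u\in G$.

The *Bregman divergence* of $F$ is

$$D(x,y)=F(x)-F(y)-F'(y)^T(x-y)\ge0.$$

It is unchanged when an affine function is added to $F$, and

$$D(x,y)+D(y,x)=(F'(x)-F'(y))^T(x-y). \tag{6}$$

## 2.2 The Main Inequality

Property S.1 compares the norms at nearby points. The divergence compares them at any distance.

**Lemma 2.1** *For all $x,y\in\operatorname{int}G$ and all $h$,*

$$\|h\|_y\le\bigl(2+4D(x,y)\bigr)\|h\|_x.$$

**Proof.** Let $f=D(\cdot,y)$, so that $f(y)=0$ and $f'(y)=0$. Take $h,q$ with $\|h\|_x=\|q\|_y^*=\frac12$. Applying S.2 at $y$ to the functions $f(u)\mp q^T(u-y)$ gives $\pm q^T(u-y)\le f(u)+\omega(\frac12)$ for all $u\in\operatorname{int}G$. Put $u=x\pm h$ and use S.1:

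$$q^Th\pm q^T(x-y)\le f(x)\pm f'(x)^Th+2\omega(\tfrac12).$$

The average of these two inequalities is $q^Th\le D(x,y)+2\omega(\frac12)$. The maximum of $q^Th$ over $q$ is $\frac14\|h\|_y/\|h\|_x$, and $8\omega(\frac12)<2$. ∎

**Lemma 2.2** *If $0<t\le T$, then $D(x(t),x(T))+D(x(T),x(t))\le\Theta(T/t-1)^2$.*

**Proof.** Differentiating $F'(x(\tau))=-\tau c$ gives $F''(x(\tau))x'(\tau)=-c=F'(x(\tau))/\tau$. Hence

$$-c^Tx'(\tau)=\|x'(\tau)\|_{x(\tau)}^2\le\Theta/\tau^2. \tag{7}$$

By (6), the sum in question equals $(T-t)\,c^T(x(t)-x(T))$, which is at most $(T-t)^2\Theta/t^2$. ∎

**Proof of Theorem 1.2.** If $\alpha\ge1$, the two lemmas show that the norms at $x(t)$ and $x(T)$ agree within the factor $2+4\alpha^2\le1+4\alpha+4\alpha^2$. If $\alpha<1$, then S.1 and (7) give, for $h\neq 0$,

$$\Bigl|\frac d{d\tau}\ln\|h\|_{x(\tau)}\Bigr|\le\|x'(\tau)\|_{x(\tau)}\le\frac{\sqrt\Theta}\tau,$$

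so the norms agree within the factor $e^\alpha\le1+2\alpha$. ∎

In the PD case the divergence also limits the number of directions in which the norm can grow substantially. For positive definite $X,W$ with the given block structure, define

$$h^TP_Wh=\operatorname{Tr}\bigl(W(Ah)W(Ah)\bigr),\qquad\Psi(X,W)=\operatorname{Tr}(WX-I)-\ln\operatorname{Det}(WX).$$

Since $G$ is bounded, $A$ is injective and the symmetric matrix $P_W$ is positive definite. Differentiation of (2) gives

$$F'(x)^Th=-\operatorname{Tr}(\mathcal A(x)^{-1}Ah),\qquad F''(x)=P_{\mathcal A(x)^{-1}},\qquad D(x,y)=\Psi(\mathcal A(x),\mathcal A(y)^{-1}).$$

Choose a block-diagonal $C$ with $X=CC^T$ and $C^TWC=\operatorname{Diag}(\lambda_i)$, so that the $\lambda_i$ are the eigenvalues of $WX$. With $H=C^{-1}(Ah)C^{-T}$ and $\psi(\lambda)=\lambda-1-\ln\lambda\ge0$,

$$h^TP_{X^{-1}}h=\sum_{i,j}H_{ij}^2,\qquad h^TP_Wh=\sum_{i,j}\lambda_i\lambda_jH_{ij}^2,\qquad\Psi(X,W)=\sum_i\psi(\lambda_i). \tag{8}$$

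In these coordinates the eigenvalue and rank counts of [NN 93, Section 2.4] reduce to the following.

**Lemma 2.3** *In the PD case, $\|h\|_y\le4\sqrt\mu\,\|h\|_x$ on a subspace of codimension at most $\sqrt\mu\,D(x,y)$.*

**Proof.** Use (8) with $X=\mathcal A(x)$ and $W=\mathcal A(y)^{-1}$. Since $\psi(\lambda)\ge\lambda/4$ for $\lambda\ge4$, at most $D(x,y)/\sqrt\mu$ of the $\lambda_i$ exceed $4\sqrt\mu$. Require the corresponding rows of $H$, and hence columns, to vanish. Each row imposes at most $\mu$ linear conditions on $h$, and all remaining terms have $\lambda_i\lambda_j\le16\mu$. ∎

## 2.3 Prescaled Conjugate Gradients

Let $U,V$ be positive definite, $e=V^{-1}g$ and $\|h\|_V=(h^TVh)^{1/2}$. Apply $K\ge1$ steps of CG, *prescaled* (preconditioned) by $U$ and started at zero, to the system $V\xi=g$. Each step takes $O(1)$ multiplications by $V$ and $U^{-1}$ and $O(n)$ further operations. The output $\xi$ is the $V$-orthogonal projection of $e$ onto $\operatorname{span}\{(U^{-1}V)^je\mid1\le j\le K\}$; see [Gr 97]. In particular,

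$$g^T\xi=\|\xi\|_V^2. \tag{9}$$

Call $\xi$ a *$\nu$-solution*, $0<\nu<1$, if $\|e-\xi\|_V\le\nu\|e\|_V$. The next bound is classical (see [AL 86]) and is also used in [NN 93].

**Lemma 2.4** *Let $a,b>1$. Suppose that $\|h\|_V\ge a^{-1}\|h\|_U$ everywhere and that $\|h\|_V\le b\|h\|_U$ on a subspace of codimension $k$. If $K\ge k+\lceil\frac12ab\ln\frac2\nu\rceil$, then $\xi$ is a $\nu$-solution.*

**Proof.** It suffices to find a polynomial $p$ of degree at most $K$ with $p(0)=1$ and $|p|\le\nu$ on the spectrum of $U^{-1}V$. By the minimax principle, this spectrum lies in $[a^{-2},b^2]$ except for at most $k$ larger eigenvalues. The Chebyshev polynomial of degree $j=K-k$ for this interval, normalized to equal 1 at zero, is bounded on the interval by $2(\frac{ab-1}{ab+1})^j\le2\exp\{-2j/(ab)\}\le\nu$. Multiply it by $1-z/\lambda$ for each larger eigenvalue $\lambda$. These factors lie in $[0,1]$ on the interval. ∎

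From now on, $\xi$ in (3) is the output of prescaled CG applied to (4). The iteration stops and returns $y$ as soon as $\sigma<\kappa/4$.

**Lemma 2.5** *Let an iteration start from a centered pair $(x,t)$. For arbitrary prescaling matrices and numbers of CG steps:*

(a) *it makes $O(1)$ Newton steps $y\mapsto y+h$, each with $\|h\|_y\le r_0$, where $r_0=r_0(\kappa,\vartheta)<1$;*

(b) *all its iterates $y$ satisfy $\|\cdot\|_y\asymp\|\cdot\|_{x(t)}$;*

(c) *if the last $\xi$ is a $\frac12$-solution, the returned point satisfies $\|F_{t_+}'(y)\|_y^*<\kappa/2$.*

**Proof.** Put $z=x(t)$. By S.2 and the bound $\|tc\|_x^*\le\kappa+\sqrt\Theta$,

$$F_t(x)-F_t(z)\lesssim1,\qquad F_t'(x)^T(x-z)\lesssim1,\qquad|tc^T(x-z)|\lesssim\sqrt\Theta. \tag{10}$$

Since $|t_+/t-1|\lesssim\Theta^{-1/2}$, these bounds and Lemma 2.2 give

$$F_{t_+}(x)-\min F_{t_+}=[F_t(x)-F_t(z)]+(t_+-t)c^T(x-z)+D(z,x(t_+))\lesssim1.$$

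By (9) and S.1, step (3) decreases $F_{t_+}$ by at least

$$\frac{\sigma^2}{1+\sigma}-\omega\Bigl(\frac\sigma{1+\sigma}\Bigr)=\sigma-\ln(1+\sigma).$$

Every step taken has $\sigma\ge\kappa/4$. So there are $O(1)$ steps, and each has $\sigma\lesssim1$. This proves (a).

By (6) and the middle bound in (10), $D(x,z)+D(z,x)\lesssim1$. Lemma 2.1 gives $\|\cdot\|_x\asymp\|\cdot\|_z$, and (b) follows from (a) and S.1. For (c), a $\frac12$-solution satisfies $\|F_{t_+}'(y)\|_y^*=\|e\|_V\le2\sigma<\kappa/2$. ∎

## 2.4 Acceleration strategy and number of steps

The strategy of [NN 93] has a parameter $\delta\in[\Theta^{-1/2},1]$. Each round is cut into $O(1/\delta)$ *segments* of consecutive iterations, within which $t$ varies by a factor of at most $1+\delta$. The Hessian at the first iterate of a segment is inverted and serves as $U$ throughout that segment. Put $\beta=\Theta\delta^2\in[1,\Theta]$.

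**Proposition 2.1** *For fixed $\nu\le\frac12$ and a suitable constant factor, $K=O(1)\beta^2\ln\frac2\nu$ CG steps give a $\nu$-solution of every system (4), and every iteration returns a centered pair. In the PD case, $K=O(1)\sqrt\mu\,\beta\ln\frac2\nu$ steps also suffice.*

**Proof.** By induction, assume that all iterations up to the current one started from centered pairs. Let $t'$ and $t$ be the starting penalties of the first iteration of the segment and of the current one. Lemma 2.5(b) gives $\|\cdot\|_U\asymp\|\cdot\|_{x(t')}$ and $\|\cdot\|_V\asymp\|\cdot\|_{x(t)}$ for $V=F''(y)$. By Lemma 2.2, both divergences between $x(t')$ and $x(t)$ are at most $\beta$.

By Lemma 2.1, we may use Lemma 2.4 with $a,b\lesssim\beta$ and $k=0$. In the PD case, Lemma 2.3 also allows $a\lesssim\beta$, $b\lesssim\sqrt\mu$ and $k\le\sqrt\mu\,\beta$. Lemma 2.5(c) completes the induction. ∎

# 3 Efficiency of CG-based Acceleration

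We now prove the cost bounds in Theorem 1.1(i) and (ii), balancing terms as in [NN 93]. The number of rounds is checked in the Appendix.

## 3.1 General relations

Take $\nu=\frac12$, and put $\mu=\infty$ for a general barrier. A round costs

$$O\bigl(\delta^{-1}(Q_e+M_e)+\sqrt\Theta\,(Q+K(M+M_e))\bigr)$$

operations, so that

$$\mathcal R\lesssim\frac Q{Q_e+M_e}+\beta^{-1/2}+\eta\min\{\beta^2,\sqrt\mu\,\beta\}.$$

Let $\rho=\min\{\eta^{1/5},\mu^{1/6}\eta^{1/3}\}$. At $\beta=\rho^{-2}$ each of the last two terms is at most $\rho$. Choose $\beta$ to be the point of $[1,\Theta]$ nearest to $\rho^{-2}$. Truncation at $\Theta$ adds at most $\Theta^{-1/2}$, and truncation at 1 adds at most $\eta$. Therefore

$$\mathcal R\lesssim\frac{Q+M+M_e}{Q_e+M_e}+\Theta^{-1/2}+\rho. \tag{11}$$

## 3.2 The dense case

Injectivity of $A$ gives $\mu\le n\le m\mu^2$. Applying $A$ or its adjoint costs $O(nm\mu^2)$. Multiplying or inverting block-diagonal matrices costs $O(m\mu^3)$. The Hessian is assembled from $n$ products with vectors and inverted in $O(n^3)$ operations. Thus we take

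$$Q\asymp M\asymp nm\mu^2,\qquad Q_e\asymp n^2m\mu^2,\qquad M_e\asymp n^2. \tag{12}$$

Both $\eta$ and the first term of (11) are of order $1/n$. Moreover, $n\le m\mu^2$ implies that $(m\mu)^{-1/2}\le\min\{n^{-1/5},\mu^{1/6}n^{-1/3}\}$. Hence $\mathcal R\lesssim\min\{n^{-1/5},\mu^{1/6}n^{-1/3}\}$. ∎

# 4 Karmarkar Acceleration

In this section we consider the dense case and prove Theorem 1.1(iii).

## 4.1 The method

Let $X=\mathcal A(y)$, where $y$ is the current iterate. We maintain an approximation $W$ to $X^{-1}$, together with $P_W^{-1}$. Initially $W=X^{-1}$.

After each Newton step, apply symmetric Gaussian elimination to every block of $2X-W^{-1}$ and $2W^{-1}-X$. If one of these blocks is not positive definite, its first nonpositive pivot yields a vector $u\ne0$, supported in that block, with

$$\theta=\frac{u^TXu}{u^TW^{-1}u}\notin(\tfrac12,2).$$

Make the *correction*

$$W\mapsto W+suu^T,\qquad s=\frac1{u^TXu}-\frac1{u^TW^{-1}u}, \tag{13}$$

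and test that block again. The matrix $W$ stays positive definite because $1+s\,u^TW^{-1}u=1/\theta>0$.

When all blocks pass, the eigenvalues of $WX$ lie in $(\frac12,2)$, and (8) gives $\frac14F''(y)\le P_W\le4F''(y)$. By Lemma 2.4, $O(1)$ CG steps prescaled by $P_W$ then give a $\frac12$-solution of (4). By Lemma 2.5(c), the method maintains centering.

## 4.2 Key estimate

**Proposition 4.1** *The first $N$ Newton steps cause $O(N\sqrt{m\mu})$ corrections.*

**Proof.** The potential $\Psi(X,W)$ is nonnegative and starts at zero. A correction adds $1-\theta$ to $\operatorname{Tr}(WX)$ and divides $\operatorname{Det}W$ by $\theta$. It therefore lowers $\Psi$ by

$$\psi(\theta)\ge\min\{\psi(\tfrac12),\psi(2)\}>\tfrac16.$$

A Newton step $y\mapsto y+h$ is made only when all $|\lambda_i-1|\le1$. In the notation of (8), it changes $\Psi$ by

$$\operatorname{Tr}(WAh)+F(y+h)-F(y)=\sum_i(\lambda_i-1)H_{ii}+D(y+h,y)\le\sqrt{m\mu}\,r_0+\omega(r_0).$$

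The inequality follows from Cauchy–Schwarz, Lemma 2.5(a) and S.1. The total decrease of $\Psi$ cannot exceed its total increase. ∎

## 4.3 Efficiency

Adding $suu^T$ to one block of $W$ adds $L^TSL$ to $P=P_W$. Here, restricted to that block, $Lh=(Ah)u$ and $S=2sW+s^2uu^T$. The $\mu\times n$ matrix $L$ is formed in $O(n\mu^2)$ operations, and Woodbury's formula gives

$$(P+L^TSL)^{-1}=P^{-1}-P^{-1}L^T(I+SLP^{-1}L^T)^{-1}SLP^{-1}.$$

The inner matrix is invertible because $P$ and $P+L^TSL$ are. Since $\mu\le n$, a correction costs $O(n^2\mu)$, including the repeated test of its block.

A round has $O(\sqrt{m\mu})$ Newton steps. By Proposition 4.1 it has $O(m\mu)$ corrections on average, costing $O(n^2m\mu^2)$ in all. The initial computation of $P_W^{-1}$ obeys the same bound. Gradients, CG steps and the remaining tests cost $O(nm\mu^2)$ per system (4). By (12),

$$\mathcal R\lesssim\frac{n^2m\mu^2+\sqrt{m\mu}\;nm\mu^2}{\sqrt{m\mu}\;n^2m\mu^2}=\frac1{\sqrt{m\mu}}+\frac1n.\qquad\blacksquare$$

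**Remark 4.1** The rule of [NN 93] resets a whole block $W_i$ to $X_i^{-1}$. Its test costs $O(\mu^3)$ per block, keeps the eigenvalues of $W_iX_i$ in a fixed compact subset of $(0,\infty)$, and calls for a reset only if one of them has left a fixed neighbourhood of 1. The count used in Linear Programming [Ka 84] applies to it directly.

For a Newton step $h$, let $r_i$ be the Frobenius norm of the $i$-th block of $H$. The step replaces $X_i$ by a matrix between $(1-r_i)X_i$ and $(1+r_i)X_i$. Also $\sum r_i^2\le r_0^2$, so $\sum r_i\le\sqrt m$. Before each reset of block $i$, the values $r_i$ accumulated since its previous reset, or since the start, must exceed a positive constant. Thus there are $O(\sqrt m)$ resets per step on average.

A reset is carried out by adding the $\mu$ rank 1 terms of a Cholesky decomposition of the new block and then subtracting those of the old one, at cost $O(n^2\mu^2)$. This gives $\mathcal R\lesssim n^{-1}+m^{-1/2}$ for the original rule.

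# 5 Concluding Remarks

The CG estimates for structured problems in [NN 93] are obtained by substituting particular costs into (11). Convex quadratic constraints need no separate analysis either. As observed there, a constraint $f_i(x)=\|B_ix\|_2^2+b_i^Tx+d_i\le0$ satisfies

$$-f_i(x)=\operatorname{Det}\begin{pmatrix}-b_i^Tx-d_i&(B_ix)^T\\B_ix&I\end{pmatrix}.$$

If each $B_i$ has at most $\mu-1$ rows, the $m$-self-concordant barrier $-\sum\ln(-f_i)$ has the form (2). Lemma 2.2 involves the barrier parameter and not the size of the matrices. So for a strictly feasible problem with bounded feasible set, (11) holds with $\Theta=m$. This is the bound (84) of [NN 93].

Finally, by the inequality at the end of Section 3.2, the ratio in Theorem 1.1(iii) is in order no larger than the dense ratio in (ii). A reader who wants only a method achieving both savings quoted in the abstract may skip Lemma 2.3, Proposition 2.1 and Section 3.1.

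# 6 Appendix. The number of rounds

For completeness we repeat the standard derivation of (5); see [NN 94]. About the iterations it uses only that they return points with $\|F_t'(y)\|_y^*<\kappa/2$, which Lemma 2.5(c) ensures for all our methods. By S.1, a linear form whose values on $G$ fill an interval of length $\ell$ has dual norm at most $\ell/2$ at every interior point.

*Preliminary stage.* Replace $c$ by $-F'(w)$, start from the centered pair $(w,1)$, and decrease $t$. Applying S.3 to $u$ and to $w+\gamma(w-u)$ gives

$$-\Theta/\gamma\le F'(w)^T(u-w)\le\Theta,\qquad u\in G.$$

Hence the returned points satisfy $\|F'(y)\|_y^*<\kappa/2+t\Theta/\gamma$. After each round, compute $\|F'(y)\|_y^*$ exactly, and stop when it is below $2\kappa/3$. This happens within $O(1)\ln(2\Theta/\gamma)$ rounds. The test adds $O(\Theta^{-1/2})$ to $\mathcal R$, which every bound above absorbs.

*Main stage.* Return to the objective $c$, and let $\Delta$ be the length of its range on $G$. With $t_0=\kappa/(3\|c\|_y^*)\ge2\kappa/(3\Delta)$, the pair $(y,t_0)$ is centered. Now increase $t$. For a centered pair $(x,t)$, property S.3 at $x(t)$ and (10) give

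$$c^Tx-\min_Gc^Tu\le\frac{\Theta+O(\sqrt\Theta)}t.$$

After $j$ rounds this is $O(2^{-j}\Theta\Delta)$, so $O(1)\ln(2\Theta/\varepsilon)$ rounds produce an $\varepsilon$-solution. This proves (5) and completes the proof of Theorem 1.1. ∎

# References

[AL 86] Axelsson, O., Lindskog, G. 'On the rate of convergence of the preconditioned conjugate gradient method.' *Numerische Mathematik* v. 48 (1986), 499–523.

[An 99] Anstreicher, K.M. 'Linear programming in $O([n^3/\ln n]L)$ operations.' *SIAM J. Optimization* v. 9 (1999), 803–812.

[BN 89] Byrd, R.H., Nocedal, J. 'A tool for the analysis of quasi-Newton methods with application to unconstrained minimization.' *SIAM J. Numerical Analysis* v. 26 (1989), 727–739.

[DH 07] Dunagan, J., Harvey, N.J.A. 'Iteratively constructing preconditioners via the conjugate gradient method.' *Proc. STOC*, 2007.

[Go 89] Gonzaga, C.C. 'An algorithm for solving linear programming problems in $O(n^3L)$ operations.' In: N. Megiddo (Ed.), *Progress in Mathematical Programming*, Springer, 1989, 1–28.

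[Gr 97] Greenbaum, A. *Iterative Methods for Solving Linear Systems.* SIAM, 1997.

[HJSTZ 22] Huang, B., Jiang, S., Song, Z., Tao, R., Zhang, R. 'Solving SDP faster: a robust IPM framework and efficient implementation.' *Proc. FOCS*, 2022.

[JKLPS 20] Jiang, H., Kathuria, T., Lee, Y.T., Padmanabhan, S., Song, Z. 'A faster interior point method for semidefinite programming.' *Proc. FOCS*, 2020; arXiv:2009.10217.

[Ka 84] Karmarkar, N. 'A new polynomial-time algorithm for linear programming.' *Combinatorica* v. 4 (1984), 373–395.

[KSD 09] Kulis, B., Sustik, M.A., Dhillon, I.S. 'Low-rank kernel learning with Bregman matrix divergences.' *J. Machine Learning Research* v. 10 (2009), 341–376.

[Ne 04] Nesterov, Yu. *Introductory Lectures on Convex Optimization: A Basic Course.* Kluwer, 2004.

[NN 91] Nesterov, Yu., Nemirovskii, A. 'Acceleration and parallelization of the path-following interior point method for a linearly constrained convex quadratic problem.' *SIAM J. Optimization* v. 1 (1991), No. 4.

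[NN 93] Nesterov, Yu., Nemirovskii, A. 'Acceleration of the path-following method for optimization over the cone of positive semidefinite matrices.' INRIA Research Report No. 1873, April 1993.

[NN 94] Nesterov, Yu., Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[SZ 26] Song, Z., Zhang, R. 'Semidefinite programming faster than $n^{3.5}$.' arXiv:2612.33657, 2026.

[Va 90] Vaidya, P.M. 'An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations.' *Mathematical Programming* v. 47 (1990).

[Vl 23] Vladu, A. 'Interior point methods with a gradient oracle.' arXiv:2304.04550, 2023.
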